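# Knotting forces stable polarization of multi-agent gradient flows over manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two groups of agents on a closed connected submanifold of $\mathbb R^d$ can settle at two distinct points, whether the groups attract or repel each other. We study which of these stable polarizations no deformation of the submanifold can remove. Stability statements concern analytic submanifolds and arbitrary connected networks, and polarizations are counted up to exchange of the two points. Leaving aside surfaces in $\mathbb R^4$ and hypersurfaces in $\mathbb R^4$ and $\mathbb R^5$, three properties are equivalent: the submanifold can be isotoped to have no stable attractive polarization; it can be isotoped to have only one stable repulsive polarization; its exterior contains no essential arc. In $\mathbb R^3$ they characterize unknotted curves and surfaces. Every knotted curve in $\mathbb R^3$ has at least three stable repulsive polarizations, and three is attained. For knotted curves and the tori around them, both counts are at least quadratic in the rank of the Fox colorings. On a connected sum of $m$ trefoils, the least number of attractive polarizations is exactly $m(m+1)/2$.

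## 1 Introduction

Bend a wire into a closed loop, thread two beads onto it, and let them pull on each other. On a round loop they meet, unless they start exactly opposite. On a dented loop they may stall on the two sides of a narrow gap. Smoothing out the dent ends the deadlock. Is there a loop on which some deadlock remains however the wire is bent?

Mi, Gonçalves and Markdahl [1] proposed such deadlocks as a model of opinion polarization. Their agents follow a gradient flow on a hypersurface of core beliefs. They give sufficient conditions for two attracting groups to remain apart, as in the dimples of an apple, and for two repelling groups to come to rest, as at the tips of a lemon. These conditions concern local shape and are not preserved by deformation. They name higher codimension as the next step. We ask, in every codimension, when polarization is an accident of shape and when it is unavoidable.

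The answer is governed by knotting. Stable polarizations correspond to locally shortest chords under attraction and to locally longest chords under repulsion. We prove the following for closed connected submanifolds.

- Except for surfaces in $\mathbb R^4$ and hypersurfaces in $\mathbb R^4$ and $\mathbb R^5$, a single condition on the exterior decides whether all locally shortest chords can be removed. The same condition decides whether all locally longest chords but one can be removed (Theorem 8). It always holds in codimension at least three.
- Every knotted curve in $\mathbb R^3$ has at least three locally longest chords (Theorem 12).
- For orientable submanifolds of codimension two and the tubes around them, both numbers satisfy quadratic lower bounds in the coloring rank (Theorem 11). The attractive bound is exact for an infinite family of knots and knotted tori (Corollary 13).

None of the lower bounds needs a genericity assumption.

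Topology has entered this subject before. Markdahl [2] showed that a multiply connected manifold is multistable for suitable networks. That obstruction belongs to the abstract manifold. Ours belongs to the embedding and affects every connected network. In geometry, critical chords are known as double normals. Kuiper [3], Takens and White [4] and Pushkar' [5] bound their total number from below, with no reference to knotting. Most double normals, however, can be saddles.

The closest earlier work concerns locally shortest chords of curves in $\mathbb R^3$. Denne and Sullivan [6] use a shortest essential secant, and minimizing over essential arcs is a classical device. Ng's cord algebra detects the unknot, and its linearization maps onto the symmetric square of the first homology of the double branched cover [7, 8]. For generic knots it is generated by the locally shortest chords [8, 9]. Thus, for generic curves in $\mathbb R^3$, our attractive lower bounds can be extracted from that theory, and our crossing rule in §4 is a version of its skein relation. To our knowledge, the classification, the bounds on locally longest chords and the matching construction are new.

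## 2 Setup

### 2.1 Chords and essential arcs

Throughout, $M\subset\mathbb R^d$ is a smooth closed connected submanifold of dimension $n$, with $1\le n<d$ and $d\ge3$. Isotopies are smooth and ambient.

Let $A\subset\mathbb R^d$ be compact. A *chord* of $A$ is an unordered pair of distinct points of $A$. The segment between them may cross $A$. Borrowing the fruits of [1], we call $\{x,y\}$ an *apple chord* if $(x,y)$ is a local minimizer of $|x-y|$ on $A\times A$, and a *lemon chord* if it is a local maximizer. The extrema need not be strict.

Write $a(A)$ and $\ell(A)$ for the numbers of apple and lemon chords, possibly infinite. Write $a[M]$ and $\ell[M]$ for their least values over the isotopy class of $M$. A diameter is a lemon chord, so $\ell[M]\ge1$.

**Definition 1.** Let $T$ be a closed tubular neighborhood of $M$, and let $X=\mathbb R^d\setminus\operatorname{int}T$ be the exterior. An arc in $X$ with ends on $\partial X$ is *essential* if it is not homotopic in $X$, with fixed ends, into $\partial X$. We call $M$ *1-unknotted* if there is no essential arc.

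Equivalently, the fundamental group of each component of $X$ is generated by that of its boundary. By general position this always holds when $d-n\ge3$.

In $\mathbb R^3$ it is ordinary unknottedness. For a curve it makes the knot group abelian, so the knot is trivial by Dehn's lemma. For a surface, the loop theorem makes both sides in $S^3$ handlebodies. By Waldhausen's theorem [10], the surface is then isotopic to the standard one of its genus.

### 2.2 Networks and gradient flows

Take a finite connected graph with positive symmetric weights $w_{ij}$, and divide its vertices into two nonempty groups. Let $\mathcal E_+$ and $\mathcal E_-$ be the sets of edges within and between the groups. As in [1], the agents $x_i\in M$ follow
$$\dot x_i=-\operatorname{grad}_iV_\pm,\qquad V_\pm=\frac12\sum_{\mathcal E_+}w_{ij}|x_i-x_j|^2\pm\frac12\sum_{\mathcal E_-}w_{ij}|x_i-x_j|^2 .$$
The groups attract each other under $V_+$ and repel each other under $V_-$. A configuration is *polarized* if the first group occupies a single point $x$ and the second a single point $y\neq x$.

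**Proposition 2.** *A polarized configuration locally minimizes $V_+$ if and only if $\{x,y\}$ is an apple chord. It locally minimizes $V_-$ if and only if $\{x,y\}$ is a lemon chord. If $M$ is analytic, the two flows therefore have exactly $2a(M)$ and $2\ell(M)$ Lyapunov stable polarized equilibria. Whenever one of these numbers is finite, the corresponding equilibria are asymptotically stable.*

*Proof.* Near the configuration, every edge of $\mathcal E_-$ has its ends near $x$ and $y$, and the terms from $\mathcal E_+$ are nonnegative. This estimate, used in [1], gives sufficiency. Restricting $V_\pm$ to polarized configurations gives necessity.

If there are finitely many chords of one kind, each is a strict extremum, since nearby chords of equal length would be extremal too. Connectedness of the graph then makes the minimizer of $V_\pm$ strict. For analytic gradient flows, an equilibrium is Lyapunov stable exactly when it is a local minimizer, and asymptotically stable exactly when it is a strict one [11]. ∎

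### 2.3 A variational principle

Let $A$ be compact with no isolated points, and fix an open ball $B\supset A$ of radius $R$ about the origin. Paths are rectifiable and taken up to reparametrization. Two paths are near if they are uniformly near after reparametrization.

A *cord* is a path with both ends in $A$, and a *subcord* is a strictly shorter subpath that is a cord. A *ray* is a path from $A$ to a point outside $B$, and a *tail* is a strictly shorter terminal subpath that is a ray. The *outward rays* of a chord are the two straight rays that prolong it beyond its ends.

A member of a family of cords is *minimal* if none of its subcords is in the family. A member of a family of pairs of rays is *minimal* if replacing either ray by one of its tails always leaves the family.

**Lemma 3.** *Let $\mathcal B$ be a nonempty closed family in which every minimal member is an interior point.*

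*(i) If $\mathcal B$ consists of nonconstant cords, some minimal member is the segment of an apple chord.*

*(ii) Suppose that $\mathcal B$ consists of pairs of rays, and that membership is unaffected by prolonging rays outside $B$. Then some minimal member is the pair of outward rays of a lemon chord.*

*Proof.* (i) By the Arzelà–Ascoli theorem, $\mathcal B$ has a shortest member. It is minimal, hence interior, so it locally minimizes length among all cords. It is therefore a segment, and no nearby chord is shorter.

(ii) Minimize the total length of $\alpha$ and $\beta$ over triples $(u,\alpha,\beta)$, where $u$ is a unit vector, $(\alpha,\beta)\in\mathcal B$, and the rays end on the hyperplanes $\langle u,\cdot\rangle=R$ and $\langle u,\cdot\rangle=-R$, respectively. Such triples exist by prolongation, and the minimum is attained as before.

The minimizing pair is minimal, hence interior. So the triple is a local minimizer even without the constraint $(\alpha,\beta)\in\mathcal B$. Thus $\alpha$ and $\beta$ are segments in the directions $u$ and $-u$. If they start at $x$ and $y$, their total length is $2R-\langle u,x-y\rangle$, and $(u,x,y)$ locally maximizes $\langle u,x-y\rangle$.

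If $x=y$, moving one of the two points within $A$ and tilting $u$ makes this quantity positive. Hence $x\ne y$. Then $u=(x-y)/|x-y|$, and $(x,y)$ locally maximizes $|x-y|$. ∎

## 3 Fruits

We first show that an essential arc forces an apple chord and a second lemon chord. We then construct shapes that have neither.

### 3.1 Apple

Take $A=M$, with the tube $T$ well inside $B$. In the universal covers of the components of $\mathbb R^d\setminus M$, call the components of the preimage of $T\setminus M$ *sleeves*.

An *excursion* of a path is a maximal subpath whose interior misses $M$. An excursion with both ends on $M$ lifts to a path that starts in a sleeve and ends in a sleeve. We call it *essential* if these sleeves differ. Essential excursions exist exactly when $M$ is not 1-unknotted.

Only finitely many excursions of a path $\alpha$ leave the tube of half the radius. In each of them choose a compact *core* missing $M$, so that $\alpha$ lies in the thinner tube outside the cores. A path near enough to $\alpha$ is homotopic to $\alpha$ in $\mathbb R^d\setminus M$ along the cores, and lies in $T$ elsewhere. Consequently:

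> (∗) Each excursion of a nearby path runs along a block of consecutive cores of $\alpha$, possibly empty, joined by paths in $T\setminus M$. Its lift passes from one sleeve to another exactly along the cores of essential excursions.

**Proposition 4.** *If $M$ is not 1-unknotted, then $a(M)\ge1$.*

*Proof.* Let $\mathcal B$ be the family of cords with an essential excursion. By (∗) its complement is open. A minimal member is a single essential excursion, so by (∗) it is an interior point. Apply Lemma 3(i). ∎

### 3.2 Lemon

**Proposition 5.** *If $M$ is not 1-unknotted, then $\ell(M)\ge2$.*

*Proof.* Fix a lift of the simply connected set $\mathbb R^d\setminus B$. The last excursion of a ray, lifted backwards from there, arrives in a sleeve. Call this sleeve the *type* of the ray.

Suppose that the only lemon chord is a diameter $\{x_0,y_0\}$. Its outward ray $\alpha_0$ at $x_0$ does not meet $M$ again. Call a ray *good* if it has the type of $\alpha_0$ and no essential excursion, and *bad* otherwise. Bad rays exist: follow an essential excursion, then a path in $M$ to $x_0$, then $\alpha_0$. By (∗), the good rays form an open set.

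Let $\alpha$ be a bad ray whose tails are all good. There are two possibilities.

- It is a single excursion of the wrong type. Then nearby rays also have the wrong type.
- It is an essential excursion followed by a good ray. In a nearby ray, the essential core lies either in an excursion with both ends on $M$, which is then essential, or in the last excursion, which then has the wrong type.

In both cases all nearby rays are bad. So Lemma 3(ii) applies to the family of pairs of bad rays. It gives a lemon chord both of whose outward rays are bad. Since $\alpha_0$ is good, this is a contradiction. ∎

### 3.3 Strawberry

Write points of $\mathbb R^d$ as $(h,z)\in\mathbb R\times\mathbb R^{d-1}$, and call $h$ the height. We stretch $M$ into a cone that widens exponentially with height. On the resulting shape, both counts can be read off from $h$.

**Proposition 6.** *Suppose that $h|_M$ is a Morse function with $b$ local minima, all on one level, and $b'$ local maxima, none of which shares its level with another critical point. Then $M$ is isotopic to an analytic submanifold with $a=\binom b2$ and $\ell=bb'$.*

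*Proof.* Let $\omega$ be a diffeomorphism from $\mathbb R^{d-1}$ onto an open cap of angular radius $\pi/6$ in $S^{d-1}$, and put
$$\Phi_\lambda(h,z)=e^{\lambda h}\omega(z),\qquad\lambda>0 .$$
Choose $\omega$ so that $\Phi_\lambda$ preserves orientation. Then $\Phi_\lambda(M)$ is isotopic to $M$. We also regard $\omega$ as a function on $M$.

Let $f(x,y)=|\Phi_\lambda(x)-\Phi_\lambda(y)|^2$ for distinct $x,y\in M$. We show that, for large $\lambda$, the only critical points of $f$ with semidefinite Hessian are $\binom b2$ nondegenerate minima and $bb'$ nondegenerate maxima, up to order.

This property survives $C^2$-small changes of the embedding. Indeed, semidefiniteness passes to limits, nondegenerate critical points persist uniquely, and a fixed neighborhood of the diagonal contains no double normals. Analytic approximation will therefore finish the proof.

Order the pair so that $h(x)\ge h(y)$, and set
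$$\delta=|\omega(x)-\omega(y)|,\qquad c=1-\tfrac12\delta^2\ge\tfrac12,\qquad\theta=\lambda\big(h(x)-h(y)\big),$$
$$\sigma=e^\theta-c\ \ge\ \theta+\tfrac12\delta^2,\qquad\tau=e^{-\theta}-c .$$
Then
$$\log f=\lambda\big(h(x)+h(y)\big)+\log\big(2\cosh\theta-2+\delta^2\big).\tag{1}$$
The critical point equations are
$$\lambda\sigma\,dh(x)=d_xc,\qquad\lambda\tau\,dh(y)=d_yc,\tag{2}$$
and their right sides are $O(\delta)$. At a critical point, the diagonal blocks of the Hessian of $f$, divided by $2e^{\lambda(h(x)+h(y))}$, are
$$\begin{aligned}H_x&=\lambda\sigma D^2h(x)+\lambda^2c\,dh(x)^{\otimes2}-D_x^2c,\\ H_y&=\lambda\tau D^2h(y)+\lambda^2c\,dh(y)^{\otimes2}-D_y^2c.\end{aligned}\tag{3}$$

Take a sequence $\lambda\to\infty$ and critical points with semidefinite Hessian, all of the same sign, such that $(x,y)\to(x_*,y_*)$. We work in fixed charts, using Morse coordinates at the critical points of $h$.

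*Case 1: $x_*\ne y_*$.* Here $\sigma$ is bounded below, so $\lambda\,dh(x)=O(1)$. Hence $x_*$ is critical for $h$, and $H_x/(\lambda\sigma)\to D^2h(x_*)$.

Suppose that the Hessian is positive semidefinite. Then $x_*$ is a local minimum of $h$. It lies on the lowest level, so $y_*$ is a local minimum too. In Morse coordinates, $|y|\le|x|=O(1/\lambda)$, so $\xi=\sqrt\lambda\,x$ and $\eta=\sqrt\lambda\,y$ tend to zero. In these variables (1) converges locally in $C^2$, up to an additive constant, to
$$|\xi|^2+|\eta|^2+\log\big(2\cosh(|\xi|^2-|\eta|^2)-2+\delta_*^2\big),\qquad\delta_*>0 .$$
This function has a nondegenerate minimum at the origin. So each pair of distinct minima of $h$ contributes exactly one critical point of the kind considered, and it is a nondegenerate minimum.

Suppose that the Hessian is negative semidefinite. Then $x_*$ is a local maximum of $h$. If $h(y_*)=h(x_*)$, then $y_*$ is regular, and (2) gives $\lambda\tau=O(1)$. The middle term of $H_y$ is then unbounded and positive while the others are bounded, which is impossible. Hence $h(y_*)<h(x_*)$, and $\tau\to-c(x_*,y_*)<0$. Now (2) and (3) show that $y_*$ is a local minimum of $h$.

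Conversely, near any pair formed by a local maximum and a local minimum, write (2) as
$$dh(x)=\frac{d_xc}{\lambda\sigma},\qquad dh(y)=\frac{d_yc}{\lambda\tau}.$$
The right sides tend to zero in $C^1$, so there is exactly one solution near the pair. At that solution $H_x$ and $H_y$ are negative definite, with eigenvalues tending to $-\infty$. The mixed block is
$$-\lambda\,dh(x)\otimes\big(\lambda e^\theta dh(y)+d_yc\big)-D_xD_yc=O(1).$$
So the solution is a nondegenerate maximum.

*Case 2: $x_*=y_*$ is regular for $h$.* By (2), $\lambda\theta\le\lambda\sigma=O(\delta)$. Therefore $h(x)-h(y)=o(|x-y|)$. There are then unit vectors $w\in\ker dh(x)$ with $w-(x-y)/|x-y|\to0$. (For $n=1$ this is already a contradiction.) Since $d\omega$ is injective on $\ker dh$,
$$d_xc(w)=-\langle\omega(x)-\omega(y),d\omega(x)w\rangle=-|x-y|\big(|d\omega(x)w|^2+o(1)\big)\neq0 .$$
This contradicts (2).

*Case 3: $x_*=y_*$ is critical for $h$.* Now $\omega$ is an immersion near $x_*$, so $\delta\asymp|x-y|\asymp|d_yc|$. We exclude both signs.

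Consider the curve $s\mapsto(\sqrt s\,x,\sqrt s\,y)$ in Morse coordinates. Along it, the first term of (1) is affine in $s$. The second is $\log g(s)$, where
$$g(s)=2\cosh(s\theta)-2+s\delta^2e^{\psi(s)},\qquad\psi(1)=0,\quad\psi'(1),\psi''(1)=o(1).$$
The estimates on $\psi$ follow by writing $\omega(\sqrt s\,x)-\omega(\sqrt s\,y)$ as the integral of $d\omega$ along the segment between the two points.

Put $S=2\cosh\theta-2$ and $W=\theta\sinh\theta$. Then $W\ge S\ge\theta^2$ and $4W^2=\theta^2S(S+4)$. At $s=1$,
$$g=S+\delta^2,\qquad g'=2W+(1+o(1))\delta^2,\qquad g''=\theta^2(S+2)+o(\delta^2).$$
It follows that
$$g'^2-gg''\ge(2-\delta^2)\theta^2S+(2-o(1))W\delta^2+(1-o(1))\delta^4>0 .$$
So $\log f$ has negative second derivative along the curve, and the Hessian is not positive semidefinite.

Suppose that it is negative semidefinite. Both $-D_x^2c$ and $-D_y^2c$ tend to the positive definite form $|d\omega(x_*)\,\cdot\,|^2$. Since $\sigma>0$, the block $H_x$ forces $D^2h(x_*)$ to be negative definite. The block $H_y$ then forces $\tau>0$, and so $0<\tau\le\delta^2/2$.

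Because $h(x)\ge h(y)$, we have $|x|\le|y|$, whence $\delta=O(|y|)$. Equation (2) gives $\lambda\tau|y|\asymp\delta$, so $\lambda\tau=O(1)$. It also gives $\lambda|dh(y)|\asymp\delta/\tau\ge2/\delta\to\infty$. Once more the middle term of $H_y$ is unbounded and positive while the others are bounded, a contradiction. ∎

### 3.4 When the fruit can be reshaped

Call the dimensions $(n,d)=(2,4),(3,4),(4,5)$ *exceptional*.

**Proposition 7.** *If $M$ is 1-unknotted and $(n,d)$ is not exceptional, then after an isotopy $h|_M$ is a Morse function with one local minimum and one local maximum.*

The proof adapts the handle trading of [12, §8] to the embedded setting. We recall the tools from [13].

If $h|_M$ is Morse, there is a vector field on $\mathbb R^d$ that is tangent to $M$, vanishes at the critical points of $h|_M$, and increases $h$ elsewhere. The points flowing to a critical point of index $j$ form its *descending membrane*, of dimension $j+1$. The points flowing from it form its *ascending membrane*, of dimension $n-j+1$. The boundaries of the membranes are the stable and unstable manifolds in $M$. The following operations create no new critical points.

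- **(E1)** Two critical points on consecutive critical levels can be exchanged in height if the ascending membrane of the lower misses the descending membrane of the upper [13, Thm. 4.1]. By general position, the critical points can thus be ordered by index.
- **(E2)** The field can be changed in a thin slab above a regular level $L$ so that the flow across the slab changes by a prescribed isotopy of $(L,M\cap L)$ [13, Lem. 3.12].
- **(E3)** For a generic field, two critical points of indices $0$ and $1$ on consecutive critical levels can be cancelled if they are joined by exactly one trajectory and it lies in $M$ [13, Thm. 5.1].

These operations replace $h$ by another function without critical points on $\mathbb R^d$. The field can be kept vertical outside a compact set, so the new function is the height in new global coordinates. Passing to those coordinates is an isotopy of $M$.

*Proof of Proposition 7.* If $d=3$, then $M$ is standard by §2.1, and an upright circle or standard surface will do.

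If $n=1$ and $d\ge4$, or if $n=2$ and $d\ge5$, all embeddings of $M$ are isotopic, by the theorems of Whitney and Wu [14]. Take a Morse function with one minimum and one maximum as the first coordinate of a map $M\to\mathbb R^d$. A small generic perturbation is the required embedding.

In the remaining cases $n\ge3$ and $d\ge5$, with $d\ge6$ if $M$ is a hypersurface. Put $k=2$ for hypersurfaces and $k=1$ otherwise. Then
$$k+3<d,\qquad n-k+2<d,\qquad k\le n-2.\tag{4}$$
Give the critical points distinct heights, ordered by index. Let $L$ be a level hyperplane separating the indices $\le k$ from the others. Since $1\le k\le n-2$, the manifold $M_L=M\cap L$ is connected.

*Step 1: arcs in $L$.* Consider embedded arcs in $L$ that leave $M_L$ normally at both ends and otherwise miss it. We claim that any two are related by an isotopy of $(L,M_L)$, provided that they lie on the same side when $M$ is a hypersurface.

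By hypothesis, such an arc is homotopic in $X$ into $\partial X$. Equivalently, it bounds, together with a path in $M$, a singular disc whose interior misses $M$. Let $Z$ be the union of the descending membranes of the critical points below $L$ and the ascending membranes of those above $L$. These have dimensions at most $k+1$ and $n-k$, and their boundaries have dimensions at most $k$ and $n-k-1$. By (4), general position makes the path in $M$ and the disc miss $Z$.

The flow retracts $\mathbb R^d\setminus Z$ onto $L$, preserving $M$ and its complement. So the arc is inessential already in the exterior of $M_L$ in $L$. The relevant boundary of that exterior is connected. Hence any two of our arcs are homotopic, with their ends allowed to move on that boundary. Since $\dim L\ge4$, homotopic arcs are isotopic. Isotopy extension proves the claim.

*Step 2: removing a minimum.* Suppose that there are several local minima. Let $p$ be the highest, and let $L_0$ be a level just above it. Then $M\cap L_0$ consists of several spheres. One of them bounds the small disc $\Delta$ in which the ascending membrane of $p$ meets $L_0$, and the interior of $\Delta$ misses $M$.

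The complement of $\Delta$ in $L_0$ is connected. So there is an arc $\gamma\subset L_0$ from $\partial\Delta$ to another sphere, with interior missing $M\cup\Delta$. By (4), we may take $\gamma$ disjoint from the descending membranes of the critical points between $L_0$ and $L$. It then flows up to an arc $\gamma^+\subset L$.

Just above $L$, choose local coordinates $(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$ with $M=\{y=0\}$ and $h=x_1+y_1$. Push $M$ to the graph $\{y_1=\varphi(x),\ y_2=\dots=0\}$, where $\varphi$ is small and compactly supported, and $x_1+\varphi(x)$ has exactly two critical points, of indices $1$ and $2$ [12, Lem. 8.2].

The descending membrane of the new point $p'$ of index $1$ meets $L$ in an arc. For a hypersurface this arc lies on the side $y_1<0$, which we may choose to be the side of $\gamma^+$. By Step 1 and (E2), we can arrange that the arc equals $\gamma^+$.

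The membrane of $p'$ now descends to $\gamma$ without meeting the ascending membrane of any intermediate critical point. By (E1), lower $p'$ to just above $L_0$. The arc $\gamma$ meets $\Delta$ only at one endpoint, so (E3) cancels $p'$ against $p$.

We have traded a local minimum for a critical point of index $2<n$. Repeating this leaves one local minimum and creates no local maximum. The same procedure for $-h$ leaves one local maximum and creates no local minimum. ∎

**Theorem 8.** *If $(n,d)$ is not exceptional, the following are equivalent.*

1. *$M$ is 1-unknotted.*
2. *$a[M]=0$.*
3. *$\ell[M]=1$.*
4. *$M$ is isotopic to an analytic submanifold on which, for every connected two-group network, the attractive flow has no Lyapunov stable polarized equilibrium and the repulsive flow has exactly one, up to exchange of the two points.*

*Each of 2, 3 and 4 implies 1 in the exceptional dimensions as well.*

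*Proof.* Propositions 7, 6 and 2 give $1\Rightarrow4$. Proposition 2 gives $4\Rightarrow2$ and $4\Rightarrow3$. Propositions 4 and 5 give $2\Rightarrow1$ and $3\Rightarrow1$. ∎

In the language of opinions, a belief manifold of codimension at least three can always be reshaped so that two conciliatory camps are never stably held apart. A knotted curve or surface in $\mathbb R^3$ cannot.

## 4 Knotted donuts

We now count the polarizations that knotting forces. Let $K\subset\mathbb R^d$ be a closed connected orientable submanifold of codimension two. Let $A$ be any closed tubular neighborhood of $K$, however thick or distorted. In this section $M$ is either $K$ or $\partial A$.

It suffices to count chords of the solid $A$.

**Lemma 9.** *We have $a(\partial A)\ge a(A)$ and $\ell(\partial A)\ge\ell(A)$. If $A$ is the closed $\varepsilon$-neighborhood of $K$ with $\varepsilon$ small, then also $a(K)\ge a(A)$ and $\ell(K)\ge\ell(A)$.*

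*Proof.* Locally extremal chords of $A$ end on $\partial A$, which gives the first claim.

For the second, take $2\varepsilon$ smaller than the length of every double normal of $K$. Let $\{x,y\}$ be a locally extremal chord of $A$, with direction $u=(x-y)/|x-y|$. Since $A$ is a union of balls centered on $K$, we have $x=x_0\pm\varepsilon u$ and $y=y_0\mp\varepsilon u$. Here $x_0,y_0\in K$, the vector $u$ is normal to $K$ at both, and the upper signs refer to lemon chords. Thus $x_0-y_0=tu$ with $t>-2\varepsilon$, so $t\ge0$ by the choice of $\varepsilon$.

The value $t=0$ could occur only for a lemon chord. In that case, for $x_0'\in K$ near $x_0$ and distinct from it, one of the chords $\{x_0'+\varepsilon u,y\}$ and $\{x,x_0'-\varepsilon u\}$ is longer. So $t>0$.

Extending or shortening nearby chords of $K$ by $\varepsilon$ at both ends now shows that $\{x_0,y_0\}$ is extremal of the same kind. It determines $\{x,y\}$. ∎

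### 4.1 Meridians and resolutions

Let $G=\pi_1(\mathbb R^d\setminus K)$, based outside $B$. Orient the normal bundle of $K$. The class of a small loop around $K$ is then central in $\pi_1(A\setminus K)$, so it is defined unambiguously at every point of $A\setminus K$.

Call a path *clear* if it misses $K$. A clear ray $\alpha$ transports this class to a *meridian* $m(\alpha)\in G$. The meridians form a conjugacy class $\mathcal Q$, which generates $G$. The *meridional rank* $\mu(K)$ is the least number of meridians that generate $G$.

Fix an odd prime $q$. A *coloring* is a function $\phi:\mathcal Q\to\mathbb F_q$ such that
$$\phi(m_1^{\pm1}m_2m_1^{\mp1})=2\phi(m_1)-\phi(m_2).\tag{5}$$
Colorings form a vector space that contains the constants. Write its dimension as $r+1$, and call $r$ the *coloring rank*. For knots in $\mathbb R^3$ these are the Fox colorings, and $r$ is the dimension of the first homology of the double branched cover with coefficients in $\mathbb F_q$.

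Let $E$ be the dual space, and let $e(m)\in E$ be evaluation at $m$. The vectors $e(m)$ span $E$ and obey (5). Their differences span a subspace $E_0$ of dimension $r$.

Extremal chords and their outward rays need not be clear. A *resolution* of a cord or ray $\alpha$ is a homotopy class of clear cords or rays that has members arbitrarily near $\alpha$. Resolutions exist and have two properties.

- **(R1)** Every resolution of a path near enough to $\alpha$ is a resolution of $\alpha$.
- **(R2)** Any two resolutions of $\alpha$ are related by finitely many insertions of small loops around $K$, at interior points of $\alpha$ lying on $K$.

To see this, cut $\alpha$ into finitely many pieces, which alternately miss $K$, and lie in $\operatorname{int}A$ and meet $K$. After a small homotopy, a nearby clear path agrees with $\alpha$ on the pieces of the first kind. On those of the second kind it is homotopic to $\alpha$ within $A$.

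The kernel of $\pi_1(A\setminus K)\to\pi_1(A)$ is generated by the small loop. So the class of the nearby path is specified by one integer for each piece of the second kind. A piece of this kind at an end of $\alpha$ contributes nothing, since the end can slide. Clear paths are dense, and inserting tiny loops realizes every choice of the integers arbitrarily near $\alpha$. This proves existence, (R1) and (R2).

The same description shows that cutting a resolution at a point of insertion gives resolutions of the corresponding parts of $\alpha$.

**Lemma 10.** *Let $\mathcal R\subset\mathcal Q\times\mathcal Q$ be symmetric. Suppose that every section $\{m:(m,m')\in\mathcal R\}$ is closed under conjugation by its own elements and their inverses. Suppose also that, for each lemon chord of $A$, some resolutions of its two outward rays have their pair of meridians in $\mathcal R$. Then $\mathcal R=\mathcal Q\times\mathcal Q$.*

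*Proof.* Let $\mathcal B$ be the family of pairs of rays that have resolutions with meridians outside $\mathcal R$. It is closed by (R1), and it is nonempty if $\mathcal R\ne\mathcal Q\times\mathcal Q$.

Let $(\alpha,\beta)$ be a minimal member, and take resolutions with meridians $(m,m')$. Inserting a loop into the first conjugates $m$ by $m_1^{\pm1}$, where $m_1$ is the meridian of a resolution of a tail of $\alpha$. By minimality, $(m_1,m')\in\mathcal R$. So the insertion does not affect whether the pair of meridians belongs to $\mathcal R$. The same holds for insertions into the second.

By (R2), all resolutions of $(\alpha,\beta)$ have meridians outside $\mathcal R$. By (R1), the pair is an interior point of $\mathcal B$. Lemma 3(ii) now gives a lemon chord that contradicts the hypothesis. ∎

### 4.2 The counts

**Theorem 11.** *Let $M$ be $K$ or the boundary of a tubular neighborhood of $K$. For every odd prime $q$, the coloring rank $r$ satisfies*
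$$a(M)\ge\binom{r+1}2,\qquad\ell(M)\ge\binom{r+2}2 .$$
*Moreover, $\ell(M)\ge\mu(K)$.*

*Proof.* By Lemma 9 we may count chords of $A$.

For each lemon chord, choose resolutions of its outward rays, with meridians $(m_i,m_i')$. Let $U\subset\operatorname{Sym}^2E$ be spanned by the products $e(m_i)e(m_i')$, and put
$$\mathcal R=\{(m,m'):e(m)e(m')\in U\}.$$
Each section is the preimage under $e$ of a linear subspace. By (5), Lemma 10 applies. Hence $U=\operatorname{Sym}^2E$, whose dimension is $\binom{r+2}2$.

Next let $\Gamma\subset G$ be generated by the $m_i$, one for each lemon chord, and put
$$\mathcal R=\{(m,m'):m\in\Gamma\text{ or }m'\in\Gamma\}.$$
Each section is $\mathcal Q$ or $\mathcal Q\cap\Gamma$. By Lemma 10, $(m,m)\in\mathcal R$ for every meridian $m$. So $\Gamma=G$, and $\ell(A)\ge\mu(K)$.

Finally we count apple chords. The two ends of a clear cord $\gamma$ determine meridians $m,m'$ up to simultaneous conjugation. By (5), the vector $v(\gamma)=e(m)-e(m')\in E_0$ is defined up to sign, so its square in $\operatorname{Sym}^2E_0$ is well defined. For each apple chord choose a resolution of its segment, and let $U$ be the span of the resulting squares.

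Let $\mathcal B$ be the family of cords that have a resolution with $v^2\notin U$. It is closed by (R1) and contains no constant cord. Consider a resolution of a minimal member, and a point of insertion that cuts it into parts with vectors $v_1$ and $v_2$. By minimality, $v_1^2,v_2^2\in U$. By (5), the insertion interchanges $(v_1+v_2)^2$ and $(v_1-v_2)^2$. Since
$$(v_1+v_2)^2+(v_1-v_2)^2=2v_1^2+2v_2^2\in U,$$
either both lie in $U$ or neither does.

By (R2), every resolution of a minimal member has $v^2\notin U$. By (R1), minimal members are interior points. If $\mathcal B$ were nonempty, Lemma 3(i) would give an apple chord with no resolution satisfying $v^2\in U$. This contradicts the definition of $U$.

So $\mathcal B$ is empty. Any two clear rays can be joined outside $B$ to form a clear cord, so $(e(m)-e(m'))^2\in U$ for all meridians $m,m'$. Fix $m_0$ and put $w_m=e(m)-e(m_0)$. Then
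$$2w_mw_{m'}=w_m^2+w_{m'}^2-(w_m-w_{m'})^2\in U .$$
As $q$ is odd and the $w_m$ span $E_0$, we obtain $U=\operatorname{Sym}^2E_0$, whose dimension is $\binom{r+1}2$. ∎

**Theorem 12.** *Let $K\subset\mathbb R^3$ be a nontrivial knot, and let $M$ be $K$ or the boundary of a tubular neighborhood of $K$. Then $M$ has at least one apple chord and at least three lemon chords.*

*Proof.* The exterior of $K$ contains an essential arc, and it is also one side of the torus. So Proposition 4 gives the apple chord.

If $\mu(K)\ge3$, Theorem 11 gives three lemon chords. Otherwise $\mu(K)=2$, since the group of a nontrivial knot is not cyclic. By the theorem of Boileau and Zimmermann [15], a knot of meridional rank two is a two-bridge knot. Its double branched cover is then a lens space whose first homology has odd order greater than one. So $r\ge1$ for some odd prime, and Theorem 11 gives $\ell(M)\ge3$. ∎

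**Corollary 13.** *Let $K\subset\mathbb R^3$ have bridge number $b$ and coloring rank $r$, and let $M$ be $K$ or the boundary of a tubular neighborhood of $K$. Then*
$$\binom{r+1}2\le a[M]\le\binom b2,\qquad\binom{r+2}2\le\ell[M]\le b^2 .$$
*If $K$ is a connected sum of $m$ two-bridge knots whose determinants share an odd prime factor, then*
$$a[M]=\frac{m(m+1)}2,\qquad\frac{(m+1)(m+2)}2\le\ell[M]\le(m+1)^2 .$$

*Proof.* Put $K$ in bridge position, with its $b$ minima on one level and its $b$ maxima on distinct levels. A thin round tube around it also has $b$ minima on one level and $b$ maxima. Proposition 6 gives the upper bounds, and Theorem 11 gives the lower bounds. For the connected sum, $r=m$ at the shared prime and $b\le m+1$. ∎

## 5 Examples

### 5.1 A trefoil with three lemon chords

Consider the curve
$$t\mapsto\big(e^{2it}+\tfrac12e^{-it},\ \varepsilon\sin3t\big)\in\mathbb C\times\mathbb R .$$
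For $\varepsilon\ne0$ it is a closed two-strand braid with three crossings, which have equal signs by the threefold symmetry. It is therefore a trefoil.

At $\varepsilon=0$ it is an immersed plane curve. The squared distance between the points with parameters $s\pm u$ is
$$F=(1-w^2)\big(16w^2+1-8w\cos3s\big),\qquad w=\cos u .$$
Unordered pairs are covered by $0\le w<1$ and $s\in\mathbb R/2\pi\mathbb Z$, without repetition when $w>0$. At a critical point $w\sin3s=0$, which leaves three possibilities.

- If $w=0$, then $\cos3s=0$. Here $F_{ss}=0$ and $F_{sw}\ne0$, so the point is a saddle.
- If $w>0$ and $\cos3s=1$, then $F_{ss}>0$.
- If $w>0$ and $\cos3s=-1$, then $F_{ss}<0$ and $F_{sw}=0$. The function $(1-w^2)(4w+1)^2$ has exactly one critical point in $(0,1)$, a nondegenerate maximum.

So there are three nondegenerate maxima, and every other critical pair has a direction of positive second derivative. This persists for small $\varepsilon$. Hence $\ell[K]=3$ for the trefoil, and the bound for curves in Theorem 12 is sharp.

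### 5.2 Sums of trefoils

Take $q=3$ in Corollary 13. A curve or donut tied in one, two, three or four successive trefoils has least attractive count $1$, $3$, $6$ or $10$, respectively. Each summand accounts for one deadlock, and each pair of summands for one more. On an analytic representative, every connected two-group network with purely attractive couplings has at least twice that many stable polarized equilibria.

## 6 Conclusions

Local shape decides where two groups can be held apart, but the embedding type decides whether such places must exist. Outside three pairs of dimensions, one condition on the exterior settles this for attractive coupling, and also settles whether repulsive polarization can be made unique. For curves and donuts in $\mathbb R^3$, knotting can force quadratically many stable polarizations of both kinds.

Our results concern equilibria with two camps and do not exclude other stable configurations. Two questions remain open. The first is whether 1-unknottedness suffices for surfaces in $\mathbb R^4$ and for hypersurfaces in $\mathbb R^4$ and $\mathbb R^5$, where the general position used in Proposition 7 fails. The second is the exact value of $\ell[K]$ for sums of trefoils, which Corollary 13 determines only within a factor of two.
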